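# Scheduling in Multi-Server Systems with Drifting Statistics: When Window Length and Inverse Slackness Add, and When They Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-server system with time-varying rates, the load may be feasible only over windows of up to $W$ time slots, with traffic slackness $\delta$. MaxWeight with discounted UCB keeps the average queue length at $O(W/\delta)$ in this setting. This paper asks whether that product is necessary. The answer depends on the per-slot drift $\varepsilon$ of the mean service times. The minimax average queue length is $\Theta(W+1/\delta)$ if $\varepsilon W\le c\delta$, and $\Theta(W/\delta)$ if $\varepsilon W\ge C\delta$. This holds when the current rates are observed and $\varepsilon\le c\delta$. It also holds when the rates must be learned and $\varepsilon\le c\delta^3/\log^2(1/\delta)$. The additive bound is attained by a new algorithm, in which each server takes the job type that receives its largest share in a fluid plan. MaxWeight does not attain it, even with constant and known service rates.

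## 1 Introduction

A multi-server system assigns jobs of several types to servers whose speeds depend on the type. In computing clusters, crowdsourcing platforms and hospitals, demand comes in daily or weekly waves, while the speeds change slowly. Such a system can be overloaded for part of every cycle and still have spare capacity over the whole cycle.

Yang, Srikant and Ying [16] describe this situation by a capacity region with two parameters, a window length $W$ and a slackness $\delta$. They combine MaxWeight [15] with upper confidence bounds (UCB) on the unknown service rates and prove an average queue length of $O(W/\delta)$. The dependence on $\delta$ alone is optimal, because a single queue already has length of order $1/\delta$. Bursts of arrivals force a length of order $W$. These two examples account only for the sum $W+1/\delta$, which is much smaller than the product when the cycles are long and the traffic is heavy. Three lines of earlier work bear on this gap.

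**Learning Algorithms:** For stationary rates, Freund, Lykouris and Weng [2] bound the time-averaged queue length by $\tilde O(1/\delta)$ at every horizon. Unknown time-varying rates are treated in [5, 10, 16]. We know of neither an additive upper bound nor a product lower bound in this literature.

**Adversarial Models with Observed Rates:** Andrews and Zhang [1] study window-feasible adversarial channels. They give impossibility results and a tracking algorithm. Neely [9] compares online scheduling with policies that see one window ahead. Liang and Modiano [7, 8] prove a lower bound of order $W$ and match it by tracking. Their algorithm observes the current network state and keeps a queue of actions for each of finitely many states, so its constant depends on the number of states.

**Fixed Service Rates:** Rote [12] shows that a pursuer with imprecise observations can stay within a bounded distance of a target when the speed constraint is polyhedral, and applies this to buffer minimization. Sharifnassab, Tsitsiklis and Golestani [13] bound the response of MaxWeight to arrival fluctuations. In both results the constant depends on the polytope of service vectors. They do not give bounds that are uniform over the service rates, which is what drifting or estimated rates require.

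This paper asks whether the product $W/\delta$ is a cost of MaxWeight, of learning, or of not knowing the future. The contributions are as follows.

- **Theoretical Results:** We determine the minimax queue length up to constants on both sides of the threshold $\varepsilon W\asymp\delta$ (Theorem 1). Below the threshold, a new algorithm achieves $O(W+1/\delta)$ uniformly over the rates, even when it has to learn them (Theorem 2). For small $\delta$, this improves the average queue length bounds of [16] on every environment that they cover. Above the threshold, no online scheduler beats $W/\delta$, even if it observes the current rates (Theorem 3). MaxWeight pays $W/\delta$ already without drift (Theorem 4).

- **Methodology:** We subtract from the queues the backlog of an unknown offline schedule, and measure the difference with a Lyapunov function defined by a convex program. The key lemma shows that our decisions are exact MaxWeight decisions for this unobserved difference. It is akin to the "abundant edge" arguments used to compute market equilibria [11]. Planning with a fluid model goes back to discrete-review policies [4]. For the lower bound, we repeat the basic move of [7], making a backlogged type more expensive, in many small steps.

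## 2 Model

We use the model of [16]. There are $I$ job types and $J$ servers, time is slotted, and the system starts empty. In slot $t$, $A_i(t)\in\{0,\dots,U_{\mathrm A}\}$ jobs of type $i$ arrive, with mean $\lambda_i(t)$. Each available server may then pick a type. It starts a waiting job of that type if one is left, and otherwise idles for the slot.

A type-$i$ job started at server $j$ in slot $t$ occupies it, without preemption, for $S_{ij}(t)\in\{1,\dots,U\}$ slots. The mean of $S_{ij}(t)$ is $m_{ij}(t)=1/\mu_{ij}(t)$. All arrival and service variables are independent. Their laws are fixed in advance and form the *environment*.

At the beginning of slot $t$, let $Q_i(t)$ be the number of type-$i$ jobs in the system, $X_i(t)$ the number of those that are waiting, and $R_j(t)$ the remaining service time at server $j$. Thus $\|X\|_1\le\|Q\|_1\le\|X\|_1+J$. Let $D_{ij}(t)$ indicate that server $j$ starts a type-$i$ job in slot $t$. Then

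$$X_i(t+1)=X_i(t)+A_i(t)-\sum_jD_{ij}(t),\qquad R_j(t+1)=\Big(R_j(t)+\sum_iD_{ij}(t)S_{ij}(t)-1\Big)_+ .\tag{1}$$

An *allocation* is a matrix $\alpha\ge0$ with $\sum_i\alpha_{ij}=1$ for all $j$. At service rates $\nu$, it gives type $i$ the rate $s_i(\alpha,\nu)=\sum_j\alpha_{ij}\nu_{ij}$.

**Assumption 1.** There are allocations $\alpha^*(t)$ such that, for every $i$ and $t$, some $w\in\{1,\dots,W\}$ satisfies
$$\sum_{\tau=t}^{t+w-1}(\lambda_i(\tau)+\delta)\le\sum_{\tau=t}^{t+w-1}s_i(\alpha^*(\tau),\mu(\tau)).$$

**Assumption 2.** For all $i,j,t$, $\ |m_{ij}(t+1)-m_{ij}(t)|\le\varepsilon$.

Assumption 1 is the condition $\boldsymbol\lambda+\delta\mathbf 1\in\mathcal C(W)$ of [16]. Our upper bounds allow $w$ to depend on $i$. Our lower bounds use the same $w$ for all $i$.

A *learning* scheduler observes only arrivals and completions. An *informed* scheduler is also told $\lambda(t)$ and $\mu(t)$ in slot $t$. Both may randomize and may know $W,\delta,\varepsilon$. Performance is measured by
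$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\|Q(t)\|_1 .$$
Let $B_{\rm informed}$ and $B_{\rm learning}$ be the infimum, over the respective schedulers, of the supremum of $\bar Q$ over environments that satisfy Assumptions 1 and 2. Clearly $B_{\rm informed}\le B_{\rm learning}$.

The positive constants $c,C,c_0,C_0,\dots$ and those hidden in $O,\Omega,\Theta$ depend only on $I,J,U,U_{\mathrm A}$. The values of $c$ and $C$ may change from line to line.

## 3 Algorithm

The algorithm has a planning horizon $K\ge1$ and a smoothing scale $L$. Define the soft maximum
$$F(z)=L\log\sum_ie^{z_i/L}.$$

**Algorithm 1: Plurality MaxWeight.** In each slot $t$:

1. Form estimates $\hat m_{ij}(t)\in[1,U]$ and put $\nu_{ij}(t)=1/\hat m_{ij}(t)$.
2. Compute an allocation $\alpha$ that minimizes $F\big(X(t)-Ks(\alpha,\nu(t))\big)$.
3. Let each available server $j$ pick a type in $\arg\max_i\alpha_{ij}$.

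Ties are broken by any fixed rule. Step 2 is a convex program. It plans the next $K$ slots as if no more jobs would arrive. We use two tunings, where $C_0$ is a large constant:
$$\textbf{(A)}\ \ K=2IJUW,\ \ L=C_0/\delta;\qquad\qquad\textbf{(B)}\ \ K=1,\ \ L=C_0W/\delta .$$

The informed version takes $\hat m=m$. The learning version uses a small constant $c_0$ and the parameters
$$\eta=c_0\min\Big\{\frac\delta K,\ \frac{\delta^3}{\log^2(1/\delta)}\Big\},\qquad H=\lceil U/\eta\rceil,\qquad \ell=2\log H .$$
Fix $(i,j)$ and list the type-$i$ jobs of server $j$ in order. A *run at time $t$* is a nonempty block $\mathcal B$ of consecutive jobs in this list, all started in slot $t-H$ or later and completed before slot $t$. Let $\bar S_{\mathcal B}$ be their average service time and $u_{\mathcal B}$ the first starting slot. Set
$$\hat m_{ij}(t)=\max\Big\{1,\ \max_{\mathcal B}\Big[\bar S_{\mathcal B}-U\sqrt{\ell/|\mathcal B|}-\eta\,(t-u_{\mathcal B})\Big]\Big\}.\tag{2}$$

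Widening a confidence bound with the age of the data is a known device for drifting bandits [14]. The form (2) matters here because it decreases slowly:
$$\hat m_{ij}(t+1)\ge\hat m_{ij}(t)-\eta.\tag{3}$$
Indeed, the score of a run drops by $\eta$ per slot, and it is at most $0$ by the time the run expires.

## 4 Main Result

### 4.1 The Minimax Queue Length

**Theorem 1.** *Let $I\ge2$, $U\ge2$ and $U_{\mathrm A}\ge J$. There are constants $c,C$ such that, for all integers $W\ge1$, all $0<\delta\le c$ and all $0\le\varepsilon\le c\delta$,*
$$B_{\rm informed}=\begin{cases}\Theta(W+1/\delta)&\text{if }\varepsilon W\le c\delta,\\ \Theta(W/\delta)&\text{if }\varepsilon W\ge C\delta.\end{cases}$$
*If $\varepsilon\le c\delta^3/\log^2(1/\delta)$, the same holds for $B_{\rm learning}$.*

The proof is in Appendix D. The quantity $\varepsilon W$ is the distance that a mean service time can move within one window. When it crosses the slackness, a constant-factor change in the drift multiplies the minimax queue length by $\Theta(\min\{W,1/\delta\})$. In the stated range, learning changes neither the order of the threshold nor the order of the queue length.

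### 4.2 Plurality MaxWeight

**Theorem 2.** *Let $C_0$ be sufficiently large and $c_0$ sufficiently small. Suppose Assumption 1 holds with $0<\delta\le1/3$, and run Algorithm 1 with tuning (A) or (B).*

*(i) For the informed version, if Assumption 2 holds with $\varepsilon\le c_0\delta/K$, then for all $t$ and $x\ge0$,*
$$\Pr\big(\|Q(t)\|_1\ge C(K+L)+x\big)\le4e^{-c\delta x}.$$

*(ii) For the learning version, $\bar Q\le C(K+L)$ provided that, for all $i,j,t,u$,*
$$|m_{ij}(t)-m_{ij}(u)|\le\eta|t-u|+\frac{\delta}{24IJ}.\tag{4}$$

*Here $K+L=O(W+1/\delta)$ under (A) and $K+L=O(W/\delta)$ under (B).*

The proof is in Appendix B. We compare part (ii) under tuning (A) with the two $O(W/\delta)$ bounds of [16].

**Nonstationary Service Rates:** Theorem 1 of [16] uses a discount factor $\gamma$ and $g=\frac4{1-\gamma}\log\frac1{1-\gamma}$. Its hypotheses imply $W\le g/2$ and $1/g\le1-\gamma\le\delta^3$. They also imply that $m_{ij}$ moves by at most $e/g$ within $\lfloor1/(1-\gamma)\rfloor$ slots. Hence
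$$|m_{ij}(t)-m_{ij}(u)|\le\frac eg\big(1+2(1-\gamma)|t-u|\big)\le e\delta^3+2e\min\{\delta^3/W,\delta^6\}\,|t-u|.$$
For small $\delta$ this gives (4). The bound $O(W+1/\delta)$ therefore holds on all these environments.

**Constant Service Rates:** Theorem 3 of [16] uses a larger capacity region, in which each window, common to all types, has its own allocation. Our proof uses Assumption 1 only through Lemma 3 below. Lay these windows end to end from time $0$ and use the allocation of each. Any interval contains at most two incomplete windows, so Lemma 3 holds with $2IW$ in place of $W$. We again obtain $O(W+1/\delta)$. Unlike the algorithm in that theorem, ours is tuned to $W$ and $\delta$.

### 4.3 Lower Bounds

**Theorem 3.** *Let $I\ge2$, $U\ge2$, $U_{\mathrm A}\ge J$, $W\ge120$, $0<\delta\le1/(400I)$ and $\varepsilon W\ge10^4I\delta$. For every informed scheduler, some environment satisfying Assumptions 1 and 2 has*
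$$\bar Q\ge\frac{JW}{3\cdot10^6\,I\delta}.$$
*Its arrival rates are periodic and do not depend on the scheduler.*

The proof is in Appendix C. The next result, proved in Appendix A, shows that a sharper analysis of MaxWeight could not give the additive bound.

**Theorem 4.** *Let $I=J=U=U_{\mathrm A}=2$, $W\ge96$ and $0<\delta\le1/5000$. There is an environment with constant service rates that satisfies Assumption 1 and has the following property. Suppose each available server $j$ picks a type maximizing $Q_i(t)\nu_{ij}(t)$, where the indices $\nu_{ij}(t)\le1$ depend on the past and $\Pr(\nu_{ij}(t)<\mu_{ij})\to0$ for all $i,j$. Then $\bar Q\ge W/(20000\,\delta)$.*

This covers MaxWeight with the true rates. It also covers the undiscounted MaxWeight with UCB of [16]. The proof of Theorem 3 there shows that its indices fall below the true rates with probability $O(t^{-6})$.

## 5 Proof Roadmaps

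### 5.1 Plurality MaxWeight: Theorem 2

For $y\in\mathbb R^I$ and $\nu\in[1/U,1]^{I\times J}$, define
$$\Phi(y,\nu)=\min_\alpha F\big(y-Ks(\alpha,\nu)\big).$$
Given a minimizer $\alpha$, put $z=y-Ks(\alpha,\nu)$ and define the *prices*
$$\theta_i=\frac{e^{z_i/L}}{\sum_ke^{z_k/L}},\qquad v_j=\max_i\theta_i\nu_{ij}.$$
Call $(i,j)$ *tight* if $\theta_i\nu_{ij}=v_j$. This means that type $i$ is a MaxWeight choice for server $j$ under the weights $\theta$. The derivative of the objective in $\alpha_{ij}$ is $-K\theta_i\nu_{ij}$, so optimality gives
$$\alpha_{ij}>0\ \Longrightarrow\ (i,j)\text{ is tight}.\tag{5}$$
Lemma 2(c) below shows that the prices do not depend on the choice of minimizer. The central fact is that a pair with a large share stays tight when the queues are perturbed.

**Lemma 1.** *Let $\alpha$ be a minimizer at $(y,\nu)$. If $K\alpha_{kl}>U\|y-y'\|_1$, then $(k,l)$ is tight at $(y',\nu)$.*

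The offline allocations $\alpha^*$ have a fluid backlog $Z(t)$ with $\|Z(t)\|_1\le JW$. The pair picked by a server has share at least $1/I$. Under tuning (A), Lemma 1 therefore makes it tight at $X(t)-Z(t)$. As a result, $\Phi(X-Z,\nu)$, corrected for the jobs in service, has drift about $-\delta$ in every slot in which the queues are large. The bursts no longer enter the drift. Changes in $\nu$ cost $K$ times their total variation, which is where the condition $\varepsilon W\le c\delta$ arises.

### 5.2 The Lower Bound: Theorem 3

Two types have mean service times $\frac32+p$ and $\frac32-p$, and $p$ moves by $\pm d$ once per window, with $d\asymp\delta$. An offline schedule first serves the type that is about to become slower. This saves order $dW$ of work per window, so we can overload the system by that order and still satisfy Assumption 1.

An online scheduler can offset the overload only through the revaluation $(X_1-X_2)\,\Delta p$ of its backlog. As long as its expected imbalance is at most $\Gamma/8$, we can steer $p$ so that it gains at most $\Gamma d^2/2$ per window on average. Stability thus requires $\Gamma\gtrsim W/d$.

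## 6 Conclusions

When the service times move by much less than the slackness within a window, the product $W/\delta$ is a cost of MaxWeight, and planning removes it. When they can move by much more, it is a cost of not knowing the future. We have not determined the behavior for $c<\varepsilon W/\delta<C$ or the best dependence on $I$, $J$ and $U$. It also remains open whether one algorithm can attain both bounds without knowing $W$ and $\delta$.

## References

[1] M. Andrews and L. Zhang. Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data. *J. ACM*, 52(5), 2005.

[2] D. Freund, T. Lykouris and W. Weng. The transient cost of learning in queueing systems. arXiv:2308.07817.

[3] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14, 1982.

[4] J. M. Harrison. Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies. *Ann. Appl. Probab.*, 8, 1998.

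[5] J. Huang, L. Golubchik and L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745.

[6] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

[7] Q. Liang and E. Modiano. Network utility maximization in adversarial environments. arXiv:1712.08672.

[8] Q. Liang and E. Modiano. Minimizing queue length regret under adversarial network models. *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

[9] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960.

[10] Q. M. Nguyen and E. Modiano. Learning to schedule in non-stationary wireless networks with unknown statistics. In *MobiHoc*, 2023.

[11] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *STOC*, 2010.

[12] G. Rote. Pursuit-evasion with imprecise target location. In *SODA*, 2003.

[13] A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180.

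[14] A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. In *COLT*, 2008.

[15] L. Tassiulas and A. Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. *IEEE Trans. Inf. Theory*, 39, 1993.

[16] Z. Yang, R. Srikant and L. Ying. Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB. arXiv:2209.01126 (extended version).

## Appendices

Appendix A gives the counter-example of Theorem 4. Appendices B, C and D prove Theorems 2, 3 and 1. Appendix E proves the lemmas.

## A A Counter-Example for MaxWeight: Proof of Theorem 4

Let $r=\lfloor W/24\rfloor\ge4$ and $d=96\delta\le1/48$. Let $S_{ii}=1$. For $i\ne j$, let $S_{ij}\in\{1,2\}$ have mean $1+d$, and call a type-$i$ job at server $j$ a *cross job*.

Divide time into frames of $12r$ slots. Only one type arrives in each frame, and the types alternate. In the first half of a frame, two jobs arrive per slot. In each slot of the second half, two jobs arrive with probability $1-2\delta$, and otherwise none. Each type has average rate $1-\delta$ over any $24r$ consecutive slots. So Assumption 1 holds with $w=24r$ and with $\alpha^*$ the identity matrix.

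Call a slot *crossed* if some server works on a cross job in it. Call a frame *light* if $\|Q\|_1\le r/(2d)$ in one of its slots, and *optimistic* if $\nu\ge\mu$ in all of them.

We claim that a light optimistic frame has at least $r$ crossed slots. Since $\|Q\|_1$ changes by at most $2$ per slot, it stays below $r/(2d)+24r\le r/d$ throughout the frame. If $Q_1-Q_2>r$, then $Q_1>(1+d)Q_2$ and at least two type-1 jobs are waiting. Server 2 then starts a cross job if it is available. If it is unavailable, it is already working on one. By symmetry, $|Q_1-Q_2|\le r$ in every uncrossed slot.

Suppose the frame has fewer than $r$ crossed slots, and that type 1 is the one arriving. Then the first half contains uncrossed slots $t_1,t_2$ with $t_2-t_1>4r$. Between them, $Q_2$ does not increase. The queue $Q_1$ gains two jobs per slot, loses at most one per slot to server 1, and loses fewer than $r$ in total to server 2. So $Q_1-Q_2$ increases by more than $3r$, a contradiction. This proves the claim.

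We may assume $\bar Q<\infty$. Since the increments are bounded, $E\|Q(T)\|_1=o(T)$. Let $T$ be a multiple of $12r$, and let $N_\times$ count the cross jobs started before $T$. The jobs started before $T$ have total service time at most $2T+2$. Taking expectations gives
$$2(1-\delta)T-E\|Q(T)\|_1+d\,EN_\times\le2T+2,$$
so $EN_\times\le T/48+o(T)$.

There are at most $2N_\times$ crossed slots, and the expected number of non-optimistic frames is $o(T)$. By the claim, the expected number of light frames is at most $T/(24r)+o(T)$, which is asymptotically half of all frames. Therefore $\bar Q\ge r/(4d)\ge W/(20000\,\delta)$. ∎

## B Proof of Theorem 2

### B.1 Constructing the Lyapunov Function

We need two more lemmas.

**Lemma 2.** *Let $\theta,\theta'$ be prices at $(y,\nu),(y',\nu')$, and let $\Delta=\sum_{i,j}|\nu'_{ij}-\nu_{ij}|$.*

*(a) $\Phi$ is nondecreasing in $y$, and $\max_iy_i-KJ\le\Phi(y,\nu)\le\max_iy_i+L\log I$.*

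*(b) $\Phi(y',\nu')\le\Phi(y,\nu)+\langle\theta,y'-y\rangle+\|y'-y\|_\infty^2/(2L)+K\Delta$.*

*(c) $\|\theta'-\theta\|_1\le\|y'-y\|_\infty/L+\sqrt{2K\Delta/L}$.*

**Lemma 3.** *Let $s^*(t)=s(\alpha^*(t),\mu(t))$, $Z(0)=0$ and $Z_i(t+1)=(Z_i(t)+\lambda_i(t)+\delta-s_i^*(t))_+$. Then $\|Z(t)\|_1\le JW$ for all $t$.*

Put $Y(t)=X(t)-Z(t)$, and let $\theta(t),v(t)$ be the prices at $(Y(t),\nu(t))$. The Lyapunov function is
$$\Psi(t)=\Phi(Y(t),\nu(t))+\sum_jv_j(t)R_j(t).$$
Both tunings have $W\le K+L$. Lemmas 2(a) and 3 therefore give
$$\big|\Psi(t)-\|X(t)\|_\infty\big|\le C(K+L).\tag{6}$$

### B.2 Bounding the Lyapunov Drift

Let $B_0=KJ+L\log U+J$, and fix a slot $t$ with $\|X(t)\|_\infty\ge B_0$. We omit the argument $t$ where it is clear.

**Step 1: No server idles.** Suppose server $j$ picks type $k$. By (5), $(k,j)$ is tight at $(X,\nu)$. Since $\nu\in[1/U,1]$, the vector $z=X-Ks(\alpha,\nu)$ of the plan satisfies $z_k\ge\max_iz_i-L\log U$. Hence
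$$X_k\ge z_k\ge\|X\|_\infty-KJ-L\log U\ge J.$$
Every available server thus starts a job, and (1) becomes
$$R_j(t+1)-R_j(t)=\sum_iD_{ij}S_{ij}-1.\tag{7}$$

**Step 2: The decisions are MaxWeight decisions at $Y$.** If server $j$ picks type $k$, then
$$\theta_k\nu_{kj}\ge v_j-J\delta/C_0.\tag{8}$$
Under (A), we have $K\alpha_{kj}\ge2JUW>U\|Z\|_1$, so Lemma 1 gives $\theta_k\nu_{kj}=v_j$. Under (B), the pair is tight at $X$. By Lemma 2(c), the vectors $\theta$ at $X$ and at $Y$ differ by at most $JW/L=J\delta/C_0$ in $\ell_1$, which gives (8).

**Step 3: The arrival and service terms.** Define
$$\xi_i=A_i-\lambda_i-\delta+s_i^*-\sum_jD_{ij},\qquad\Delta(t)=\sum_{i,j}|\hat m_{ij}(t+1)-\hat m_{ij}(t)|.$$
Then $Y(t+1)\le Y(t)+\xi$. Both $\|\xi\|_\infty$ and $\|Y(t+1)-Y(t)\|_\infty$ are at most $C$. Since $\hat m\ge1$, the total change of $\nu$ is at most $\Delta(t)$. By Lemma 2(a) and (b),
$$\Phi(Y(t+1),\nu(t+1))-\Phi(Y(t),\nu(t))\le\langle\theta,\xi\rangle+C/L+K\Delta(t).\tag{9}$$
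From $\mu_{ij}-\nu_{ij}\le(\hat m_{ij}-m_{ij})_+$ we get $\langle\theta,s^*\rangle\le\sum_jv_j+\sum_{i,j}(\hat m_{ij}-m_{ij})_+$. From (8) we get $\sum_{i,j}\theta_iD_{ij}\ge\sum_{i,j}v_jD_{ij}\hat m_{ij}-C\delta/C_0$. Since $\sum_i\theta_i=1$,
$$\langle\theta,\xi\rangle\le\langle\theta,A-\lambda\rangle-\delta+\sum_jv_j\Big(1-\sum_iD_{ij}\hat m_{ij}\Big)+\sum_{i,j}(\hat m_{ij}-m_{ij})_++\frac{C\delta}{C_0}.\tag{10}$$

**Step 4: The jobs in service.** Lemma 2(c) and the inequality $\sqrt{2K\Delta/L}\le1/L+K\Delta$ give $|v_j(t+1)-v_j(t)|\le C/L+2K\Delta(t)$. Using (7) and $R_j\le U$,
$$v_j(t+1)R_j(t+1)-v_j(t)R_j(t)\le v_j\Big(\sum_iD_{ij}S_{ij}-1\Big)+C/L+CK\Delta(t).\tag{11}$$

Define the noise and the estimation error by
$$M(t)=\langle\theta,A-\lambda\rangle+\sum_{i,j}v_jD_{ij}(S_{ij}-m_{ij}),$$
$$e_{ij}(t)=(\hat m_{ij}-m_{ij})_++D_{ij}(m_{ij}-\hat m_{ij})_+,\qquad e(t)=\sum_{i,j}e_{ij}(t).$$
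The constants $C$ in (9)–(11) do not depend on $C_0$, and $1/L\le\delta/C_0$. Combine these inequalities, use $v_j\le1$, and take $C_0$ large. Whenever $\|X(t)\|_\infty\ge B_0$, we obtain
$$\Psi(t+1)-\Psi(t)\le-\tfrac34\delta+M(t)+e(t)+C_1K\Delta(t).\tag{12}$$

### B.3 Telescoping Sum

In both versions, $\hat m_{ij}$ lies in $[1,U]$ and decreases by at most $c_0\delta/K$ per slot. This follows from Assumption 2 in case (i) and from (3) in case (ii). Its total variation over $n$ slots is therefore at most $U+2c_0\delta n/K$. For small $c_0$,
$$C_1K\sum_{\tau=u}^{t-1}\Delta(\tau)\le CK+\tfrac14\delta(t-u).\tag{13}$$

For a sequence $x$ and a number $a>0$, define
$$G_a[x](t)=\max_{0\le u\le t}\sum_{\tau=u}^{t-1}(x(\tau)-a).$$
It satisfies $G(0)=0$ and $G(t+1)=(G(t)+x(t)-a)_+$.

Given $t$, let $u\le t$ be the smallest slot such that $\|X(\tau)\|_\infty\ge B_0$ for all $u\le\tau<t$. Then $\|X(u)\|_\infty\le B_0+U_{\mathrm A}$. Sum (12) over $[u,t)$ and use (6) and (13). On every sample path,
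$$\|X(t)\|_\infty\le C(K+L)+G_{\delta/4}[M](t)+G_{\delta/4}[e](t).\tag{14}$$

### B.4 Bounding the Noise

We use an exponential drift argument in the manner of [3]. Let $\mathcal F_t$ be generated by all $A(\tau),S(\tau)$ with $\tau<t$. The prices are $\mathcal F_t$-measurable, and $D(t)$ is determined by $\mathcal F_t$ and $A(t)$. Hence $E[M(t)\mid\mathcal F_t]=0$.

The variable $\zeta=M(t)-\delta/4$ satisfies $|\zeta|\le C_2:=U_{\mathrm A}+JU+1$. Put $\kappa=\delta/(8C_2^2)$ and $G=G_{\delta/4}[M]$. By Taylor's theorem,
$$\cosh\kappa G(t+1)\le\cosh\kappa(G(t)+\zeta)\le(1+\kappa^2C_2^2)\cosh\kappa G(t)+\kappa\zeta\sinh\kappa G(t).$$
Since $\sinh x\ge\cosh x-1$ for $x\ge0$,
$$E\cosh\kappa G(t+1)\le(1-\kappa\delta/8)\,E\cosh\kappa G(t)+\kappa\delta/4 .$$
By induction, $E\cosh\kappa G(t)\le2$. Therefore
$$\Pr(G(t)\ge x)\le4e^{-\kappa x},\qquad EG(t)\le C/\delta.\tag{15}$$
For the informed version $e=0$. Part (i) now follows from (14), (15) and $\|Q\|_1\le I\|X\|_\infty+J$.

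### B.5 Bounding the Estimation Error

For part (ii), it remains to show that the long-run average of $EG_{\delta/4}[e]$ is $O(1/\delta)$. Put
$$a=\frac\delta{24IJ},\qquad h=\lceil a/\eta\rceil\le H,\qquad b=5U^2\ell/a .$$
The function $x\log^2(1/x)$ is increasing near $0$. So the definition of $\eta$ makes $\eta\ell^2/\delta^3$ as small as we wish, uniformly in $\delta$ and $K$, when $c_0$ is small. We may thus assume
$$\eta\ell^2\le\delta^3,\qquad b\le ah,\qquad2U/H^2\le a/2.\tag{16}$$
Fix $(i,j)$ and drop these indices from $m$ and $\hat m$.

**Step 1: Concentration.** Center each service time by its mean at the starting slot. Call slot $t$ *bad* if, for some run $\mathcal B$ at time $t$, the centered service times have a sum of absolute value above $U\sqrt{\ell|\mathcal B|}$.

The centered service times of the successive $(i,j)$-jobs started in $[(t-H)_+,t)$, padded with zeros, form a martingale difference sequence. Each lies conditionally in an interval of length $U$. A run is specified by its first index and its length, both at most $H$. The Azuma–Hoeffding inequality gives
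$$\Pr(t\text{ is bad}\mid\mathcal F_{(t-H)_+})\le2H^2e^{-2\ell}=2/H^2.\tag{17}$$

If $t$ is not bad, then (4) shows that every run satisfies
$$|\bar S_{\mathcal B}-m(t)|\le U\sqrt{\ell/|\mathcal B|}+\eta(t-u_{\mathcal B})+a.$$
By (2), it follows that $\hat m(t)\le m(t)+a$, and that for every run,
$$m(t)-\hat m(t)\le a+2\eta(t-u_{\mathcal B})+2U\sqrt{\ell/|\mathcal B|}.\tag{18}$$

**Step 2: Decomposing the error.** Divide time into periods of $h$ slots. Suppose server $j$ starts its $(n+1)$-th type-$i$ job of the current period in slot $t$. Set $x(t)=U$ if $n=0$, and
$$x(t)=\min\big\{U,\ (2U\sqrt{\ell/n}-a)_+\big\}\quad\text{if }n\ge1.$$
In all other slots set $x(t)=0$. Let $x'(t)=U$ if $t$ is bad, and $x'(t)=0$ otherwise.

For $n\ge1$, the previous $n$ jobs of the period form a run with $\eta(t-u_{\mathcal B})\le a$. Step 1 and the bound $e_{ij}\le U$ then give $e_{ij}\le4a+x+x'$ in every slot. Hence
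$$G_{6a}[e_{ij}]\le G_a[x]+G_a[x'],\qquad G_{\delta/4}[e]\le\sum_{i,j}G_{6a}[e_{ij}].\tag{19}$$

We bound both terms by Kingman's squaring argument [6]. For any nonnegative sequence $f$, the process $G=G_a[f]$ satisfies $G(t+1)^2+2aG(t+1)\le(G(t)+f(t))^2$. Summing gives
$$2a\sum_{t=1}^TG(t)\le\sum_{t=0}^{T-1}f(t)\big(2G(t)+f(t)\big).\tag{20}$$

**Step 3: The confidence widths.** The sum of $x$ over one period is at most
$$U+\int_0^\infty\big(2U\sqrt{\ell/n}-a\big)_+dn=U+4U^2\ell/a\le b.$$
An interval of $n$ slots meets at most $n/h+2$ periods. Since $b\le ah$, we get $G_a[x]\le2b$. By (20) and (16),
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TEG_a[x](t)\le\frac{5b^2}{2ah}\le\frac{C\eta\ell^2}{\delta^4}\le\frac C\delta.$$

**Step 4: The bad slots.** Let $G=G_a[x']$ and $q=2U/H^2$. We have $G(t)\le G((t-H)_+)+UH$, and $G((t-H)_+)$ is $\mathcal F_{(t-H)_+}$-measurable. By (17) and (20),
$$2a\sum_{t=1}^TEG(t)\le2q\sum_{t=1}^TEG(t)+3qUHT.$$
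Since $q\le a/2$, the time average of $EG$ is at most $3qUH/a\le6U\eta/a\le C$.

Part (ii) follows from (14), (15), (19) and Steps 3 and 4. ∎

## C Proof of Theorem 3

### C.1 Dividing the Time Horizon

Let $n=\lfloor W/120\rfloor\ge W/240$ and $d=40I\delta\le1/10$. Divide time into frames of $N=120n$ slots, and number the slots of each frame from $0$.

All service times lie in $\{1,2\}$. At every server, types 1 and 2 have means
$$m_1(t)=\tfrac32+p(t),\qquad m_2(t)=\tfrac32-p(t),\qquad|p(t)|\le\tfrac14 .$$
The other types have mean $3/2$ and no arrivals.

In each of the first $48n$ slots of a frame, types 1 and 2 each receive a Binomial$(J,\lambda)$ number of jobs, where $\lambda=\frac56(1+d/16)$. There are no other arrivals. The expected number of jobs per type, server and frame is $\Lambda=48n\lambda$, so
$$3\Lambda=N+7.5\,dn.\tag{21}$$

In frame $k$, $p$ equals $p_k$ up to slot $80n$, with $p_0=0$. It moves linearly to $p_k+\sigma_kd$ at slot $81n$, where $\sigma_k=\pm1$, and stays there up to slot $119n$. The frame then ends in one of two ways.

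- In an *ordinary* frame, $p$ does not move again, and $p_{k+1}=p_k+\sigma_kd$.
- In an *exceptional* frame, $p$ returns linearly to $p_{k+1}=p_k$ at slot $120n$.

Assumption 2 holds because $d/n\le9600I\delta/W\le\varepsilon$.

### C.2 Verifying the Slackness

Every such path satisfies Assumption 1. To see this, let each server reserve a share $2\delta$ for each type in every slot. This supplies rate at least $\delta$ and leaves the share $f=1-d/20$.

By symmetry take $\sigma_k=1$, and let $m_1,m_2$ be the means at the start of the frame. Each server gives its unreserved share to type 1 until that type has received service $\Lambda$. This takes $\Lambda m_1/f\le80n$ slots. The server then gives the share to type 2.

The rate of type 2 is at least $1/m_2$ throughout the frame. In the $38n$ slots from $81n$ on, it is at least $(1+d/2)/m_2$. The service that type 2 receives is therefore at least
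$$\frac{fN-\Lambda m_1+19fdn}{m_2}\ge\frac{3\Lambda-\Lambda m_1}{m_2}=\Lambda,$$
where we used $fN=N-6dn$, $19f\ge13.5$ and (21).

For slot $t$ of the frame, take the window from $t$ to the end of the frame. If $t\ge48n$, it contains no arrivals. If $t<48n$, each of the two types has received unreserved service at most $\frac45t\le\lambda t$ per server before $t$. At least $\Lambda-\lambda t$ remains, which covers its remaining arrivals.

### C.3 Choosing the Path

Fix an informed scheduler. Let $y(t)=E[X_1(t)-X_2(t)]$ and $y_k=y(kN+80n)$. The scheduler does not see future rates, so $y_k$ is determined by the choices made for the frames before $k$. We can thus define a deterministic path recursively. Put $\Gamma=Jn/d$.

- If $|y_k|\le\Gamma/8$, frame $k$ is ordinary. Take $\sigma_k=1$ if $y_k\ge\Gamma p_k$, and $\sigma_k=-1$ otherwise.
- If $|y_k|>\Gamma/8$, frame $k$ is exceptional. Take $\sigma_k=1$ if $p_k\le0$, and $\sigma_k=-1$ otherwise.

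In both cases $\sigma_kp_k\le1/8$. Since $d\le1/10$, the path stays in $[-1/4,1/4]$.

### C.4 Bounding the Workload

Define the expected workload
$$V(t)=E\Big[m_1(t)X_1(t)+m_2(t)X_2(t)+\sum_jR_j(t)\Big]\le2E\|Q(t)\|_1.$$
By (1) and the identity $E[D_{ij}(t)S_{ij}(t)]=m_i(t)ED_{ij}(t)$,
$$V(t+1)-V(t)\ge3\lambda_1(t)-J+\big(p(t+1)-p(t)\big)\,y(t+1).\tag{22}$$
By (21), the terms $3\lambda_1(t)-J$ sum to $7.5Jdn$ over a frame. The two types have equal arrival rates, so $|y(t+1)-y(t)|\le J$.

In an ordinary frame, the last term of (22) sums to at least $\sigma_kdy_k-Jdn$. The choice of $\sigma_k$ gives
$$\sigma_kdy_k\ge\Gamma\sigma_kdp_k=\frac\Gamma2\big(p_{k+1}^2-p_k^2\big)-\frac{Jdn}2 .$$
In an exceptional frame, the two opposite moves of $p$ are $39n$ slots apart. The last term of (22) then sums to at least $-39Jdn$.

Consequently, $V(kN)-\Gamma p_k^2/2$ increases by at least $6Jdn$ in an ordinary frame and decreases by at most $32Jdn$ in an exceptional one. If the exceptional frames have upper density below $1/7$, then $V(kN)$ grows linearly in $k$ and $\bar Q=\infty$.

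Otherwise their upper density is at least $1/7$. There are no arrivals from slot $48n$ to slot $80n$. In an exceptional frame, all these slots therefore have $E\|X\|_1\ge|y_k|>\Gamma/8$. Hence
$$\bar Q\ge\frac17\cdot\frac{32}{120}\cdot\frac\Gamma8=\frac\Gamma{210}\ge\frac{JW}{3\cdot10^6\,I\delta}.\qquad∎$$

## D Proof of Theorem 1

The upper bounds follow from Theorem 2, with tuning (A) when $\varepsilon W\le c\delta$ and tuning (B) otherwise. For the learning version, the conditions on $\varepsilon$ give $\varepsilon\le\eta$, and hence (4).

If $\varepsilon W\ge C\delta$ and $\varepsilon\le c\delta$, then $W\ge C/c\ge120$. Theorem 3 then gives the lower bound $\Omega(W/\delta)$.

It remains to show $B_{\rm informed}=\Omega(W+1/\delta)$ for $\varepsilon=0$. Let all service times equal $2$, and let only type 1 arrive. Under any scheduler, the remaining work $w(t)\le2\|Q(t)\|_1$ satisfies $w(t+1)\ge(w(t)+2A_1(t)-J)_+$.

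First let $A_1(t)=J$ with probability $\pi=\frac12-I\delta/J$, and $A_1(t)=0$ otherwise. Assumption 1 holds with windows of length $1$. The work dominates a reflected random walk with stationary mean $J\pi/(1-2\pi)=\Omega(1/\delta)$.

Next, for $W\ge4$, let $A_1(t)=J$ in the first $\lfloor W/4\rfloor$ slots of every $W$ slots, and $A_1(t)=0$ otherwise. For small $\delta$, Assumption 1 holds with a constant allocation and windows of length $W$. After $k\le\lfloor W/4\rfloor$ slots of a cycle, the work is at least $Jk$. So $\bar Q=\Omega(W)$. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Let $\alpha'$ be a minimizer at $(y',\nu)$. Write $s,z$ and $s',z'$ for the vectors associated with $\alpha$ and $\alpha'$. Tightness is unchanged when all prices are scaled. In this proof we therefore use $\theta_i=e^{z_i/L}$ and $\theta_i'=e^{z_i'/L}$, with $v,v'$ defined accordingly.

Put $r_i=\theta_i'/\theta_i$ and $\rho_j=v_j'/v_j$. By (5),
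$$\alpha_{ij}>0\Rightarrow\rho_j\ge r_i,\qquad\alpha'_{ij}>0\Rightarrow\rho_j\le r_i .$$
Suppose $(k,l)$ is not tight at $y'$. It is tight at $y$, so $r_k<\rho_l$. Choose $\tau\in(r_k,\rho_l)$ and define
$$\mathcal I=\{i:r_i>\tau\},\qquad\mathcal J=\{j:\rho_j>\tau\}.$$
Then $k\notin\mathcal I$ and $l\in\mathcal J$. Moreover, $\alpha$ vanishes on $\mathcal I\times\mathcal J^c$, and $\alpha'$ vanishes on $\mathcal I^c\times\mathcal J$.

**Case $\tau\ge1$.** The support properties and (5) give
$$\sum_{i\in\mathcal I}\theta_i's_i'\ge\sum_{j\in\mathcal J}v_j',\qquad\sum_{i\in\mathcal I}\theta_i's_i\le\sum_{j\in\mathcal J}v_j'-\alpha_{kl}v_l'.$$
For $i\in\mathcal I$ we have $z_i'>z_i$, so $K(s_i'-s_i)\le|y_i'-y_i|$. Also $\theta_i'\le Uv_l'$ for every $i$. Hence
$$K\alpha_{kl}v_l'\le K\sum_{i\in\mathcal I}\theta_i'(s_i'-s_i)\le Uv_l'\|y'-y\|_1 .$$

**Case $\tau<1$.** In the same way,
$$\sum_{i\notin\mathcal I}\theta_is_i\ge\sum_{j\notin\mathcal J}v_j+\alpha_{kl}v_l,\qquad\sum_{i\notin\mathcal I}\theta_is_i'\le\sum_{j\notin\mathcal J}v_j .$$
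For $i\notin\mathcal I$ we have $z_i'<z_i$, so $K(s_i-s_i')\le|y_i'-y_i|$. Since $\theta_i\le Uv_l$, we get $K\alpha_{kl}v_l\le Uv_l\|y'-y\|_1$.

Both cases contradict $K\alpha_{kl}>U\|y-y'\|_1$. ∎

### E.2 Proof of Lemma 2

Part (a) follows from the monotonicity of $F$, the bounds $\max_iz_i\le F(z)\le\max_iz_i+L\log I$, and $0\le s_i\le J$.

For (b), the gradient of $F$ is a probability vector, so $F$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Its second derivative in a direction $u$ is the variance of $u$ under that vector divided by $L$, which is at most $\|u\|_\infty^2/L$. Let $\alpha$ be the minimizer that defines $\theta$, and let $z=y-Ks(\alpha,\nu)$. Then
$$\Phi(y',\nu')\le F\big(y'-Ks(\alpha,\nu')\big)\le F(z+y'-y)+K\Delta .$$
Taylor's theorem gives (b).

For (c), let $\alpha'$ be the minimizer that defines $\theta'$. Put $s=s(\alpha,\nu)$, $s'=s(\alpha',\nu')$ and $z'=y'-Ks'$. By (5),
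$$\langle\theta',s'\rangle\ge\langle\theta',s(\alpha,\nu')\rangle\ge\langle\theta',s\rangle-\Delta.$$
Adding the symmetric inequality gives $\langle\theta'-\theta,s'-s\rangle\ge-2\Delta$. By Pinsker's inequality,
$$L\|\theta'-\theta\|_1^2\le L\sum_i(\theta_i'-\theta_i)\log\frac{\theta_i'}{\theta_i}=\langle\theta'-\theta,z'-z\rangle\le\|\theta'-\theta\|_1\|y'-y\|_\infty+2K\Delta .$$
Solving this quadratic inequality gives (c). ∎

### E.3 Proof of Lemma 3

Fix $i$ and $t$. For some $u\le t$, we have $Z_i(t)=\sum_{\tau=u}^{t-1}(\lambda_i(\tau)+\delta-s_i^*(\tau))$. Starting from $u$, lay the windows of Assumption 1 for type $i$ end to end, until they cover an interval $[u,t')$ with $t\le t'<t+W$. The same sum taken over $[u,t')$ is nonpositive. Hence
$$Z_i(t)\le\sum_{\tau=t}^{t'-1}s_i^*(\tau)\le\sum_{\tau=t}^{t+W-1}s_i^*(\tau).$$
Summing over $i$ and using $\sum_is_i^*(\tau)\le J$ proves the lemma. ∎
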